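\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tb}{{\tilde b}}

\title{Exact Satisfiability in Multi-Agent Markov Decision Processes\\ at the Optimal Rate with Polynomial Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a decentralised learning algorithm for a multi-agent Markov decision process (MMDP) in which each of $N$ agents must keep its time average cost under its own bound. The main theorem of Keval and Borkar meets these bounds approximately, without a rate, for costs that depend on an agent's own action. We meet them exactly, for random costs that depend on the joint action. With $K=|A|^N$ joint actions, the cumulative violation after $T$ steps is $\sqrt{KT}$ times a polynomial in $N$, the number of states, a hitting time and logarithms. The factor $\sqrt{KT}$ is necessary even for a central controller. Tabular methods with square-root rates need memory exponential in $N$, whereas our agents use memory and per-step computation polynomial in $N$. The algorithm runs an ellipsoid method on the dual variables, and uses the few joint actions that have produced cuts to offset the cost of testing the others. We also extend it from irreducible to communicating MMDPs.
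\end{abstract}

\section{Introduction}
This paper concerns agents who jointly control a Markov chain and exchange messages over a graph. Each agent has a private cost and a bound on its long-run average. The problem was posed by Keval and Borkar \cite{KB}. We begin with three things that a solution should offer.

\subsection{Scalability in Memory}
With $|A|$ actions per agent there are $K=|A|^N$ joint actions. In the worst case the agents have to try most of them, but it is less clear that they have to remember them. A table indexed by an agent's own action is small, but it does not record which combinations work. A table indexed by joint actions does, and it is exponentially large. We show that polynomially many well-chosen entries of the large table suffice.

\subsection{Information Structure}
An agent sees the state, its own cost and the messages of its neighbours. It knows its own bound, its index, $N$, and the ordered sets of states and actions. It does not see the other agents' actions. There is a common clock, but no coordinator, simulator or shared randomness.

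\subsection{Exactness and Speed}
The bounds should be met exactly, even when no policy meets them with room to spare. Let $S$ be the state space and let $H$ bound the expected hitting times. Our main result, Theorem~\ref{thm:main}, bounds every agent's cumulative violation by
\[
O\big((N+|S|)^2\,|S|\,H\sqrt{KT}\big)
\]
up to logarithms, with polynomial memory. It also yields stationary policies that converge to the set of exact min--max policies. This answers the questions on joint-action costs and finite-time analysis at the end of \cite{KB}, by means of a different algorithm. We know of no earlier algorithm that attains a $\sqrt{KT}$ rate for several simultaneous bounds with memory polynomial in $N$, even with a central controller and a single state.

\section{Overview of Centralised Learning with Average-Cost Constraints}
A central controller can regard the MMDP as one process with $K$ actions. The closest results of this kind are the following.
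\begin{itemize}
\item \textbf{Optimism with vector outcomes} \cite{AD,Cheung}: Confidence bounds are combined with convex optimisation, for bandits in \cite{AD} and for communicating processes in \cite{Cheung}. Our linear program is optimistic in the same sense.
\item \textbf{Policy optimisation} \cite{CJL}: For ergodic processes with one constraint, this gives $\tilde O(\sqrt T)$ regret and $\tilde O(1)$ violation. It needs the mixing time, the hitting time and a positive feasibility margin.
\item \textbf{State augmentation} \cite{YBL}: For weakly communicating processes with one constraint and a known positive margin, this gives regret and violation $\tilde O(|S|^2K\sqrt T)$, up to factors involving bias spans and the margin.
\end{itemize}
These methods also optimise a reward, which is not part of our problem. They keep statistics for every state--action pair, so their memory here is at least $|S||A|^N$.

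\section{Overview of Decentralised and Small-Memory Algorithms}
\subsection{Q-learning with Gossip}
Keval and Borkar \cite{KB} combine local Q-learning with a gossip scheme that favours the agent furthest above its bound. They assume irreducibility, feasibility and own-action costs. Their Theorems 1 and 2 state almost sure convergence to a saddle point over an $\epsilon$-truncated simplex of weights, at which the violation is $O(\epsilon)$ per step. Their tables have size $|S||A|$, which is smaller than our memory. We use none of their results.

\subsection{Queues and Cycling Multipliers}
Bistritz and Bambos \cite{BB} treat each agent's shortfall as a queue. They reach targets in the interior of the achievable region, in a bandit model without a controlled state. Agorio et al.\ \cite{Agorio} study assignment problems with policies trained offline, and obtain almost sure feasibility up to an adjustable error.

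\subsection{Bandits in Constant Space}
Liau et al.\ \cite{Liau} minimise regret for a scalar reward by scanning the arms repeatedly and forgetting most of them. We borrow the repeated scan. Section~\ref{sec:intuition} explains why it is not enough for vector costs.

\subsection{Ellipsoid Methods}
Solving a dual program by the ellipsoid method and keeping only the columns that produced cuts is a classical idea \cite{GLS}. Papadimitriou and Roughgarden \cite{PR} applied it to joint actions in known games. Agarwal et al.\ \cite{AFHKR} drive ellipsoid cuts by confidence intervals in bandit convex optimisation. Our addition is to use the retained columns to pay for the samples that the next cut requires.

\section{Problem Statement}
The agents are the vertices of a connected graph. The sets $S$ and $A$ are finite, and we write
\[
K=|A|^N,\qquad m=N+|S|.
\]
At time $t$ the state is $X_t$ and the joint action is $a_t\in A^N$. The costs $C^1_t,\dots,C^N_t$ and the next state are then drawn from an unknown law that depends only on $(X_t,a_t)$. The mean costs are $c^i(s,a)$ and the transition kernel is $p(\cdot|s,a)$. We scale the costs and the bounds $\beta^i$ to lie in $[0,1]$, and put $d^i=c^i-\beta^i$. The goal is
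\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\frac1n\sum_{t=1}^nC^i_t\le\beta^i\quad\text{a.s., for all } i\in[N].
\end{equation}
Let $\Pi$ be the set of stationary randomised joint policies, and let $g^i(\pi)$ be the average cost of agent $i$ under $\pi$. The assumptions of \cite{KB} are:

\medskip\noindent\textbf{Assumption 1}: Every $\pi\in\Pi$ induces an irreducible chain.

\noindent\textbf{Assumption 2}: Some $\pi\in\Pi$ has $g^i(\pi)\le\beta^i$ for all $i$.

\medskip
Assumption 1 is in force until Section~\ref{sec:comm}. Under it, expected hitting and return times are continuous on the compact set $\Pi$. Let $H$ be an integer that bounds all of them.

Let $e_s$ be the unit vector of state $s$, and let $\cM$ be the set of distributions $\mu$ on $S\times A^N$ with $\sum_{s,a}\mu(s,a)(p(\cdot|s,a)-e_s)=0$. Define
\[
V^*=\min_{\mu\in\cM}\max_i\mu\cdot d^i,\qquad \Gamma(\pi)=\max_i\big(g^i(\pi)-\beta^i\big)-V^*.
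\]
The set $\cM$ consists of the stationary state--action distributions of the policies in $\Pi$ \cite[Section 8.8]{Put}. Hence $\Gamma\ge0$, its zero set $\Pi^*$ is the set of min--max policies, and Assumption 2 says that $V^*\le0$. We compete with $V^*$ whatever its sign. Since $V^*\ge-\beta^i$ for each $i$,
\begin{equation}\label{eq:one}
C^i_t-\beta^i-V^*\le1,\qquad d^i-V^*\le 1,\qquad \Gamma\le1.
\end{equation}

\section{Preliminaries}
This section collects the standard tools in the form in which we use them.

\subsection{Concentration Inequalities}
If $Z$ lies in an interval of length $D$, then $\mathbb E e^{\alpha Z}\le e^{\alpha\mathbb EZ+\alpha^2D^2/8}$ (Hoeffding's lemma). The mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by $u$ with probability at most $e^{-2nu^2}$ (Hoeffding's inequality). A martingale that starts at $0$ and has increments in $[-D,D]$ stays within $D\sqrt{2T\ln(2/\delta)}$ of $0$ up to time $T$, with probability at least $1-\delta$ (Azuma's inequality).

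\subsection{Shallow Cuts}
Let $\cE=\{z+Fy:\|y\|\le1\}\subset\mathbb R^m$, with $F$ invertible. For a non-constant affine function $\psi$, put
\[
\sigma(\psi)=\|F^\top\nabla\psi\|=\max_{\cE}\psi-\psi(z).
\]
We use a rational version of the shallow cut of \cite[Chapter 3]{GLS}. Let $\gamma=1/(4m)$. Obtain $v$ from the unit vector $F^\top\nabla\psi/\sigma(\psi)$ by rounding each coordinate towards zero to a multiple of $1/(8m^2)$. To \emph{cut by $\psi$} is to replace $(z,F)$ by
\[
\big(z+\gamma FQv,\ (1+2\gamma^2)FQ\big),\qquad Q=(\mathrm{Id}+\gamma vv^\top)^{-1}.
\]

\begin{lemma}\label{lem:cut}
If $\psi(z)\le\sigma(\psi)/(8m)$, the new ellipsoid contains $\cE\cap\{\psi\ge0\}$. Its volume is at most $e^{-1/(16m)}$ times that of $\cE$.
\end{lemma}
\begin{proof}
The rounding error has norm at most $1/(8m)$ and $m\ge2$, so $15/16\le\|v\|\le1$. If $\|y\|\le1$ and $\psi(z+Fy)\ge0$, then $\tau=v\cdot y\in[-\gamma,1]$. Therefore
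\[
\|Q^{-1}y-\gamma v\|^2=\|y-\gamma(1-\tau)v\|^2\le1-2\gamma\tau(1-\tau)+\gamma^2(1-\tau)^2\le1+4\gamma^2\le(1+2\gamma^2)^2,
\]
which is the containment. The logarithm of the volume ratio is
\[
m\ln(1+2\gamma^2)-\ln(1+\gamma\|v\|^2)\le\frac\gamma2-\frac{3\gamma}4=-\frac1{16m}.\qedhere
\]
\end{proof}

\subsection{The Poisson Equation}
Let $\pi\in\Pi$ have stationary state--action distribution $\nu$, and let $f\ge0$. There is a function $u$ on $S$ with
\begin{equation}\label{eq:poisson}
\sum_a\pi(a|s)\big(f(s,a)+p(\cdot|s,a)\cdot u\big)-u(s)=\nu\cdot f\quad\text{for all }s,\qquad \max u-\min u\le H\,\nu\cdot f.
\end{equation}
Existence is standard \cite[Section 8.2]{Put}. For the inequality, $u(s)-u(s')$ is the expected sum of $f-\nu\cdot f$ from $s$ until $s'$ is hit. This is at least $-H\,\nu\cdot f$ for every pair $s,s'$.

\subsection{Dual Variables}
A dual point is $\theta=(w,h,\lambda)\in\mathbb R^N\times\mathbb R^S\times\mathbb R$ with $\sum_iw_i=1$. Dropping $w_N$ identifies these points with $\mathbb R^m$. Let $W=\Delta_N\times[0,1]^S$, where $\Delta_N$ is the probability simplex. For an integer $L\ge2$, put
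\[
\varphi_{s,a}(\theta)=\sum_iw_id^i(s,a)+L\,(p(\cdot|s,a)-e_s)\cdot h-\lambda,\qquad
\lambda^*=\max_{(w,h)\in W}\min_{s,a}\varphi_{s,a}(w,h,0).
\]
Then
\begin{equation}\label{eq:weak}
-1\le\lambda^*\le V^*\le 1.
\end{equation}
The first inequality follows by taking $h=0$. The second follows by averaging $\varphi_{s,a}$ over an optimal $\mu\in\cM$, which removes the term in $h$.

\section{Intuition behind the Algorithm}\label{sec:intuition}
With a scalar cost, an action that takes long to reject is nearly optimal, so testing it is cheap. This fails for a cost vector. An action may be nearly optimal for the current weighted sum of costs and still be very costly to one agent. A long test is then affordable only if other actions compensate that agent while it runs. With little memory, the agents may have forgotten those actions.

We therefore maintain an ellipsoid of dual points, a short list of retained state--action pairs, and one candidate under test. At any relevant dual point outside the ellipsoid, some retained pair is good. Now consider the candidate's function $\varphi$ on the ellipsoid. If it is clearly positive at the centre, we move to the next candidate. If it is not, and it varies by much more than its statistical error, it gives a shallow cut and we retain the pair. In the remaining case $\varphi$ is at most a multiple of that error on the \emph{whole} ellipsoid.

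So while a test is undecided, every dual point is answered either by a retained pair or by the candidate. The minimax theorem turns this into one mixture that is nearly good for all agents together. A volume argument keeps the list short.

\section{Algorithm}
Fix a horizon $T$ and $\delta\in(0,1/4]$. Set $L=2H$, $\kappa=32m+3$ and
\begin{gather*}
M=\big\lceil16m^2\ln(15m^2L\sqrt T)\big\rceil,\qquad J=|S|+|S|K(M+1),\\
I=J(1+\log_4T),\qquad R=\big\lceil2L\sqrt{|S|+\ln(3NI/\delta)}\,\big\rceil.
\end{gather*}
Order $S\times A^N$ lexicographically and fix a default joint action $a_0$. The algorithm has four components.
\begin{itemize}
\item \textbf{Records}: A record $b$ consists of a pair $(s_b,a_b)$ and statistics of the steps at which this record was used. Different records may have the same pair. We write $c^i_b,d^i_b,p_b,\varphi_b$ for the true quantities of the pair. A new record has estimates $\hat d_b=0$ and $\hat p_b=e_{s_b}$, and radius $r_b=R$. Substituting the estimates in $\varphi_b$ gives $\hat\varphi_b$.

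\item \textbf{Broadcasts}: When a record has been used $4^k$ times, $k\ge0$, agent $i$ rounds its sample mean of $C^i-\beta^i$ to the nearest multiple of $2^{-k}$. This is the new $\hat d^i_b$. For $N$ steps the agents forward these $N$ numbers to their neighbours, while playing $a_0$ and using no record. Each agent then knows $\hat d_b$. It sets $\hat p_b$ to the empirical law of the next state, and $r_b=R2^{-k}$.

\item \textbf{Planning}: The agents hold a set $B$ of retained records and a candidate record $\tb$. Over distributions $x$ on $B\cup\{\tb\}$ they minimise
\begin{equation}\label{eq:lp}
\max_i x\cdot\hat d^i+L\Big\|\Big(\sum_bx_b(\hat p_b-e_{s_b})\Big)^+\Big\|_1-(\kappa-1)\,x\cdot r .
\end{equation}
As a linear program, this has $|S|+1$ variables besides $x$, and $N+2|S|+1$ constraints besides $x\ge0$. They take an optimal vertex, so at most $m$ of the $x_b$ are positive. Put $\eta=\kappa\,x\cdot r$ and $x(s)=\sum_{b:s_b=s}x_b$. The policy is $\pi(b|s)=x_b/x(s)$ for $s_b=s$. If $x(s)=0$, it uses the initial record of $(s,a_0)$. Thus it involves at most $2m$ records.

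\item \textbf{Execution}: An epoch is a period in which one policy is followed. On the $k$th visit to $s$ in an epoch, the agents use the first record at $s$ that has been used fewer than $k\pi(b|s)$ times in the epoch. One exists because the counts sum to $k-1$. Agent $i$ plays component $i$ of $a_b$. This is a derandomisation of the rotor-router kind \cite{HP}.
\end{itemize}

\begin{algorithm}[ht]
\caption{Decentralised ellipsoid learning, as run by each agent}\label{alg}
\textbf{Initial Conditions}\\
$z=0$, $F=(m+1)\,\mathrm{Id}$, and the level is $\ell=-2$. The set $B$ holds a new record of $(s,a_0)$ for each $s$. The candidate $\tb$ is a new record of the first pair.\\
\textbf{Repeat} until time $T$:
\begin{enumerate}
\item Apply the first applicable rule below, until none applies.
\begin{enumerate}
\item If $z$ violates a defining inequality $\psi\ge0$ of $W\times[\ell,\infty)$, cut by $\psi$.
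\item If $\hat\varphi_\tb(z)\ge2r_\tb$, erase $\tb$ and let $\tb$ be a new record of the next pair in cyclic order. If the erased pair was the last one, set $\ell$ to the $\lambda$-coordinate of $z$ and cut by $\lambda-\ell$.
\item If $\sigma(\hat\varphi_\tb)\ge32m\,r_\tb$, cut by $\hat\varphi_\tb+2r_\tb$, add $\tb$ to $B$, and let $\tb$ be a new record of the first pair.
\end{enumerate}
\item Solve \eqref{eq:lp} to obtain $x$, $\eta$ and $\pi$.
\item Execute $\pi$ until the total count of some record reaches a power of $4$. Broadcast that record.
\end{enumerate}
\textbf{Safeguard}: If an $(M+1)$th cut is called for, play $a_0$ until time $T$ instead.\\
\textbf{Output}: The policy $\hat\pi$ with the smallest $\eta$ encountered.
\end{algorithm}

\begin{remark}
All ties are broken by a fixed rule. Every decision is then a function of the state history and the broadcasts, so the agents' copies agree. The safeguard allows at most $M+1$ scans through the pairs. Hence there are at most $J$ records, $I$ broadcasts and $2I$ epochs in total.
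\end{remark}

\section{Convergence of the Algorithm}
In this section we take for granted that the safeguard is never triggered when the estimates are accurate. This is Lemma~\ref{lem:cuts} in the next section, whose proof needs only Lemmas~\ref{lem:cut} and~\ref{lem:inv}.

\subsection{Definitions}
Let $\cG$ be the event that $|\hat\varphi_b-\varphi_b|\le r_b$ on $W\times\mathbb R$, for all records at all times. Let $\varepsilon=T^{-1/2}$, so that $r_b\ge\varepsilon$ always. Put
\[
\Omega=\{\theta\in W\times[\ell,1]:\varphi_b(\theta)\ge-\varepsilon\text{ for all }b\in B\}.
\]
For a distribution $x$ on records, let $\xi=\sum_bx_b(p_b-e_{s_b})$, and call $\rho(x)=\|\xi^+\|_1$ the imbalance of $x$. The entries of $\xi$ sum to zero, so
\begin{equation}\label{eq:span}
\xi\cdot u\le\rho(x)(\max u-\min u)\quad\text{for all }u\in\mathbb R^S.
\end{equation}
We write $b_t$ for the record used at time $t$, and $\pi_t$ for the policy in force. During a broadcast, $\pi_t$ is the constant policy $a_0$.

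\subsection{Technical Results on the Estimates and the Ellipsoid}
\begin{lemma}\label{lem:conf}
We have $\mathbb P(\cG)\ge1-\delta$. Moreover, the radii in force at the first $n$ uses of records sum to at most $4R\sqrt{Jn}$.
\end{lemma}
\begin{proof}
Realise the process by giving each record, at its creation, an independent i.i.d.\ sequence of outcomes for its pair. These are revealed one at a time as the record is used. Steps that use no record draw fresh outcomes.

Fix the index of a record in order of creation, and a sample size $4^k\le T$. There are at most $I$ such choices. Let $u=2^{-k}\sqrt{(|S|+\ln(3NI/\delta))/2}$. Apply Hoeffding's inequality to both tails of each cost, and to the upper tail of the frequency of each subset of $S$. Some deviation exceeds $u$ with probability at most
\[
(2N+2^{|S|})e^{-|S|}\frac{\delta}{3NI}\le\frac\delta I.
\]
Otherwise $|(\hat p_b-p_b)\cdot h|\le u$ on $[0,1]^S$. Including rounding, the error in $\hat\varphi_b$ is then at most $(1+L)u+2^{-k}\le R2^{-k}$. For a new record the error is at most $1+L\le R$. This proves the first claim.

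At the $j$th use of a record its radius is at most $2R/\sqrt j$. A record used $n_b$ times thus contributes at most $4R\sqrt{n_b}$. The second claim follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:inv}
Every cut satisfies the hypothesis of Lemma~\ref{lem:cut}. On $\cG$, we always have $\Omega\subset\cE$ and $\ell\le\lambda^*-\varepsilon$.
\end{lemma}
\begin{proof}
In rules (a) and (b), $\psi(z)\le0$. Rule (c) is used only when (b) does not apply, so there $\psi(z)<4r_\tb\le\sigma(\psi)/(8m)$.

Initially $\ell=-2\le\lambda^*-\varepsilon$ by \eqref{eq:weak}. The initial ball contains $W\times[-2,1]$, because $|S|+5\le(m+1)^2$.

The level changes only after all pairs have been erased in succession by rule (b), at one centre $z=(w,h,\lambda)\in W\times[\ell,\infty)$. On $\cG$, each erasure gives $\varphi_\tb(z)\ge r_\tb\ge\varepsilon$. Hence $\lambda+\varepsilon\le\lambda^*$, and the new level is at least the old one.

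It follows that $\Omega$ only shrinks. By Lemma~\ref{lem:cut}, it remains to check that each cut has $\psi\ge0$ on the updated $\Omega$. This is immediate for (a) and (b). For (c), we have $\hat\varphi_\tb+2r_\tb\ge\varphi_\tb+\varepsilon\ge0$ there.
\end{proof}

The next lemma says that the execution rule behaves like the stationary policy. We regard records as actions, and write $\nu_b=\nu(s_b)\pi(b|s_b)$ for the stationary distribution of the epoch's policy.

\begin{lemma}\label{lem:track}
At the start of each epoch choose, depending on the past, a function $f\ge0$ on the stored records with $\nu\cdot f\le1$. Let $f_{\max}$ be the largest value chosen. With probability at least $1-\delta'$, for all $n\le T$,
\[
\Big|\sum_{t\le n}(f_{b_t}-\nu\cdot f)\Big|\le6mI(f_{\max}+H)+H\sqrt{2T\ln(2/\delta')}.
\]
The sum is over the steps that belong to epochs, each with the $f$ and $\nu$ of its epoch.
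\end{lemma}
\begin{proof}
Take $u$ from \eqref{eq:poisson}, so that $\max u-\min u\le H$. Put $G_b=f_b+p_b\cdot u-u(s_b)-\nu\cdot f$. Then
\[
f_{b_t}-\nu\cdot f=G_{b_t}+[u(X_t)-u(X_{t+1})]+[u(X_{t+1})-p_{b_t}\cdot u].
\]
Consider an initial part of an epoch, with $n(s)$ visits to $s$ and $n_b$ uses of $b$. Since $\sum_b\pi(b|s)G_b=0$ at each state,
\[
\sum_tG_{b_t}=\sum_b\big(n_b-n(s_b)\pi(b|s_b)\big)G_b.
\]
By the execution rule each coefficient is less than $1$, and at most $2m$ are non-zero. At each state the coefficients sum to zero, and $G_b$ varies by at most $f_{\max}+H$. So this sum has absolute value at most $2m(f_{\max}+H)$.

The first bracket telescopes to at most $H$ in absolute value in each of the at most $2I$ epochs. The second bracket is a martingale difference bounded by $H$, and Azuma's inequality applies to it.
\end{proof}

\subsection{Approximate Optimality}
We now show that the few stored records compete with all $|S|K$ pairs at every moment.

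\begin{theorem}\label{thm:lp}
On $\cG$, every solution $x$ computed in step 2 satisfies
\[
\max_ix\cdot d^i+L\rho(x)\le V^*+\eta.
\]
\end{theorem}
\begin{proof}
Rules (b) and (c) do not apply, so $\hat\varphi_\tb\le(2+32m)r_\tb=(\kappa-1)r_\tb$ on all of $\cE$.

Fix $(w,h)\in W$ and let $\theta=(w,h,\ell)$. If $\theta\notin\cE$, then $\theta\notin\Omega$ by Lemma~\ref{lem:inv}. Some $b\in B$ then has $\varphi_b(\theta)<0$, and hence $\hat\varphi_b(\theta)\le r_b$. If $\theta\in\cE$, we use the candidate. Together these give
\[
\max_{(w,h)\in W}\ \min_{b\in B\cup\{\tb\}}\big[\hat\varphi_b(w,h,0)-(\kappa-1)r_b\big]\le\ell\le V^*.
\]
The bracket is affine on the polytope $W$. By the minimax theorem, the left side equals
\[
\min_x\ \max_{(w,h)\in W}\sum_bx_b\big[\hat\varphi_b(w,h,0)-(\kappa-1)r_b\big].
\]
The inner maximum is exactly \eqref{eq:lp}. Replacing each $\hat\varphi_b$ by $\varphi_b$ increases it by at most $x\cdot r$, which gives the claim.
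\end{proof}

The distribution $x$ need not be stationary. The next lemma passes from $x$ to the true stationary distribution $\nu$ of $\pi$. Write $\bar\eta=\min(1,\eta)$.

\begin{lemma}\label{lem:gap}
On $\cG$, in every epoch, $\Gamma(\pi)\le\bar\eta\le2\kappa\,\nu\cdot r$.
\end{lemma}
\begin{proof}
Take $f=c^i$ in \eqref{eq:poisson}, multiply by $x(s)$ and sum over $s$. With \eqref{eq:span}, this gives
\[
g^i(\pi)=x\cdot c^i+\xi\cdot u\le x\cdot c^i+H\rho(x).
\]
As $L=2H$, Theorem~\ref{thm:lp} yields $\Gamma(\pi)+H\rho(x)\le\eta$. Both terms are non-negative. So $H\rho(x)\le\eta$, and $\Gamma(\pi)\le\bar\eta$ by \eqref{eq:one}.

Fix $s$, and let $\tau(y)$ be the expected hitting time of $s$ from $y$ under $\pi$, with $\tau(s)=0$. The mean return time to $s$ is $1/\nu(s)$, so
\[
1+\sum_b\pi(b|y)\,p_b\cdot\tau-\tau(y)=\mathbb I(y=s)/\nu(s).
\]
Summing against $x(y)$ gives $x(s)/\nu(s)=1+\xi\cdot\tau\le1+\eta$. Thus $x_b\le(1+\eta)\nu_b$ for all $b$, and
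\[
\kappa\,\nu\cdot r\ge\frac{\eta}{1+\eta}\ge\frac{\bar\eta}2.\qedhere
\]
\end{proof}

\subsection{Convergence}
\begin{theorem}\label{thm:main}
Suppose Assumption 1 holds, and put
\[
\iota=\ln(mHKT/\delta),\qquad U=m^2|S|H\,\iota^{3/2}\sqrt{KT}.
\]
There is an absolute constant $C_0$ such that, from any initial state and with probability at least $1-4\delta$, Algorithm~\ref{alg} satisfies:
\begin{enumerate}
\item[(i)] $\sum_{t\le n}(C^i_t-\beta^i)\le nV^*+C_0U$ for all agents $i$ and all $n\le T$;
\item[(ii)] $\sum_{t\le T}\Gamma(\pi_t)\le C_0U$ and $\Gamma(\hat\pi)\le C_0U/T$.
\end{enumerate}
On every sample path, each agent stores $O(m^3\iota)$ numbers. Its memory in bits and its computation per step are polynomial in $m$, $\iota$ and the number of binary digits of a cost or bound. There are $O(m^2|S|K\iota^2)$ broadcasts.
\end{theorem}
\begin{proof}
The claims about resources are proved in Section~\ref{sec:mem}. The parameters satisfy
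\begin{equation}\label{eq:sizes}
M=O(m^2\iota),\quad J=O(m^2|S|K\iota),\quad I=O(m^2|S|K\iota^2),\quad R=O(H\sqrt{|S|\iota}).
\end{equation}
By \eqref{eq:one}, (i) and (ii) are trivial if $U>T$. So assume $U\le T$, which gives $U^2/T\le U$.

Apply Lemma~\ref{lem:track} with $\delta'=\delta$ and $f_b=\bar\eta\,r_b/(\nu\cdot r)$, for which $\nu\cdot f=\bar\eta\le1$. On $\cG$, Lemma~\ref{lem:gap} gives $f_b\le2\kappa r_b\le2\kappa R$. Let $\bar\eta_t$ be the current $\bar\eta$ during an epoch, and $1$ during the at most $NI$ broadcast steps. Using Lemma~\ref{lem:conf},
\[
\sum_{t\le T}\bar\eta_t\le8\kappa R\sqrt{JT}+H\sqrt{2T\ln(2/\delta)}+6mI(2\kappa R+H)+NI.
\]
By \eqref{eq:sizes}, the first two terms are $O(U)$. The last two are $O(m^4|S|^{3/2}HK\iota^{5/2})=O(U^2/T)$. Hence $\sum_t\bar\eta_t=O(U)$. Lemma~\ref{lem:gap} and \eqref{eq:one} give $\Gamma(\pi_t)\le\bar\eta_t$ and $\Gamma(\hat\pi)\le\min_t\bar\eta_t$. This proves (ii).

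For (i), each broadcast step contributes at most $1$ to $\sum_t(C^i_t-\beta^i-V^*)$. At every other step,
\[
C^i_t-\beta^i-V^*\le(C^i_t-c^i_{b_t})+(c^i_{b_t}-g^i(\pi_t))+\Gamma(\pi_t).
\]
Bound the partial sums of the first term by Azuma's inequality, and those of the second by Lemma~\ref{lem:track} with $f=c^i$. Allow failure probability $\delta/N$ for each of the two bounds and each agent. Both bounds are $O(U)$. The third term is non-negative and is covered by (ii). The failure probabilities total at most $4\delta$.
\end{proof}

For the asymptotic statement, neither $T$ nor $H$ has to be known.

\begin{corollary}\label{cor}
Suppose Assumption 1 holds. Run Algorithm~\ref{alg} afresh in phases $j=1,2,\dots$, with horizon $2^j$ and confidence parameter $\delta2^{-j-2}$. Let $\hat\pi_j$ be the output of phase $j$.
\begin{enumerate}
\item[(i)] If $H$ is known, then with probability at least $1-\delta$, for all $i$ and $n$,
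\[
\sum_{t\le n}(C^i_t-\beta^i)\le nV^*+O\big(m^2|S|H\ln^{3/2}(mHKn/\delta)\sqrt{Kn}\big).
\]
\item[(ii)] If phase $j$ uses $j$ in place of $H$, then almost surely
\[
\max_i\frac1n\sum_{t\le n}(C^i_t-\beta^i)\le V^*+O\Big(\frac{\ln^{5/2}n}{\sqrt n}\Big),\qquad \operatorname{dist}(\hat\pi_j,\Pi^*)\to0,
\]
with a constant depending on the MMDP, $\delta$ and the sample path. In particular, \eqref{eq:goal} holds under Assumption 2. If $V^*<0$, then eventually every cumulative violation is negative and every $\hat\pi_j$ meets all the bounds.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} conditionally on the start of each phase. The failure probabilities sum to $\delta$. Time $n$ lies in a phase with $2^j\le n+1$, so summing a geometric series gives (i).

In (ii), the theorem applies to all phases $j\ge H$. By the Borel--Cantelli lemma, only finitely many of them fail. The same sum gives the rate, and $\Gamma(\hat\pi_j)\to0$. Since $\Gamma$ is continuous on the compact set $\Pi$, the distance to its zero set tends to $0$. The remaining claims follow at once.
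\end{proof}

\begin{remark}
The min--max policies are in general randomised and correlated. The execution rule implements $\hat\pi$ with no further messages. If a deterministic stationary policy meets the bounds and one is wanted, exhaustive search finds one, though we claim no rate for it.

Cycle through the deterministic policies. End trial $k$, by a time-stamped broadcast, when some agent's violation over the first $n$ steps of the trial exceeds $k+n^{2/3}$. Under a fixed policy, \eqref{eq:poisson} and Azuma's inequality give $\sum_{t\le n}(C^i_t-g^i(\pi))=o(n^{2/3})$ almost surely. An infeasible policy is therefore abandoned almost surely. A feasible one is abandoned with probability tending to $0$ as $k\to\infty$, uniformly in the starting state. So the agents almost surely settle on a feasible policy.
\end{remark}

\subsection{Optimality of the Rate}
The usual bandit argument \cite{ACFS} applies within the model of \cite{KB}. Since $N\le\log_2K$ when $|A|\ge2$, it shows that Theorem~\ref{thm:main}(i) is optimal in $K$ and $T$ up to logarithmic factors, for bounded $|S|$ and $H$.

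\begin{proposition}
Let $T\ge K\ge2$. For every algorithm, even a centralised one with unlimited memory, there is an MMDP with $|S|=2$, $H=3$, $V^*=0$ and costs depending only on the state, in which $\mathbb E\sum_{t\le T}(C^i_t-\beta^i)\ge\sqrt{KT}/32$ for all $i$.
\end{proposition}
\begin{proof}
Let $S=\{0,1\}$, $X_1=1$, $C^i_t=X_t$, $\alpha=\frac18\sqrt{K/T}$ and $\beta^i=\frac12-\alpha$. The next state is $1$ with probability $\frac12-\alpha$ under one joint action $a^*$, and with probability $\frac12$ under the others. Let $n^*$ count the plays of $a^*$ before time $T$. The expected violation is at least $\alpha(T-\mathbb En^*)$.

Run the algorithm, with the same bounds, on the model in which all transition probabilities are $\frac12$. Choose $a^*$ so that $n^*$ has mean at most $T/K$ there. The relative entropy of the history under that model, with respect to the actual one, is at most $4\alpha^2T/K=1/16$. Pinsker's inequality gives $\mathbb En^*\le T/K+T/4\le3T/4$. The violation is thus at least $\alpha T/4$.
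\end{proof}

\section{Stability of the Algorithm}
It remains to bound the number of cuts and the size of what is stored.

\subsection{Stability of the Retained Set}
\begin{lemma}\label{lem:cuts}
On $\cG$, at most $M$ cuts are called for.
\end{lemma}
\begin{proof}
Let $\theta^*=(w^*,h^*,\lambda^*)$, where $(w^*,h^*)$ attains $\lambda^*$. Then $\varphi_{s,a}(\theta^*)\ge0$ for all pairs. On $\Theta=W\times[-2,1]$, each $\varphi_{s,a}$ varies by at most $2L+5\le5L$, and $\lambda$ varies by $3$. Since $\ell\le\lambda^*-\varepsilon$, Lemma~\ref{lem:inv} gives
\[
\theta^*+\frac{\varepsilon}{5L}(\Theta-\theta^*)\subset\Omega\subset\cE
\]
at all times. The same would hold after an $(M+1)$th cut, if it were carried out.

The volume of $\Theta$ is $3/(N-1)!\ge m^{-m}$, and the initial ball has volume at most $(3m)^m$. After $k$ cuts, Lemma~\ref{lem:cut} therefore gives
\[
\Big(\frac{\varepsilon}{5Lm}\Big)^m\le e^{-k/(16m)}(3m)^m.
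\]
Hence $k\le16m^2\ln(15m^2L\sqrt T)\le M$.
\end{proof}

\subsection{Stability of Memory and Communication}\label{sec:mem}
At most $|S|+M+1$ records are stored at once. For each, an agent holds the pair, the counts, its own cost sum and the estimates. These are $O(m)$ numbers of polynomial length, so $O(m^3\iota)$ numbers in all.

The ellipsoid has $m^2+m$ entries. We have $Q=\mathrm{Id}-\gamma vv^\top/(1+\gamma\|v\|^2)$, so the coefficients of a cut are bounded and have a common denominator polynomial in $m$. In exact arithmetic, the entries of $z$ and $F$ therefore have $O(M\log m)$ bits. The vector $v$ and the test in rule (c) are computed by comparing squares.

Rule (b) never erases an unused record, because when rule (a) does not apply such a record has $\hat\varphi_\tb(z)\le2<2R$. So one run of step 1 applies at most $M+1$ rules. The program \eqref{eq:lp} has polynomial size, and an optimal vertex can be found in polynomial time \cite{GLS}.

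Messages are sent only during the at most $I$ broadcasts. Each message holds at most $N$ indexed numbers of $O(\log 2T)$ bits. This completes the proof of Theorem~\ref{thm:main}.

\section{Communicating MMDPs}\label{sec:comm}
We now replace Assumption 1 by a weaker one.

\medskip\noindent\textbf{Assumption 1$'$}: For a known integer $D\ge1$ and any two states, some policy leads from the first to the second in expected time at most $D$.

\medskip
Under any policy, the limit points of the expected state--action frequencies lie in $\cM$. So $V^*\le0$ whenever any policy at all achieves \eqref{eq:goal}. We put $D$ in place of $H$ in $L$ and $\iota$. Lemmas~\ref{lem:conf}, \ref{lem:inv}, \ref{lem:cuts} and Theorem~\ref{thm:lp} did not use irreducibility, so only step 3 of the algorithm has to change.

\subsection{Trips}
A \emph{trip} moves the chain to a target state $v$ without using records. It relies on optimistic estimates of hitting times, raised in fixed increments in the spirit of delayed Q-learning \cite{Strehl}.

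For each $v$ the agents keep a table $Y_v$ on $S$, initially zero. For each $s\ne v$ they also keep a current joint action, initially the first, and a score, initially zero. At state $s$ on a trip to $v$, they play the current action and add $\frac12+Y_v(X_{t+1})-Y_v(s)$ to the score. When the score exceeds $Z=\lceil D^2\ln(|S|^2/\delta)\rceil$, the \emph{trial} of that action ends. The score is reset and the next action in cyclic order becomes current. After the last action, $Y_v(s)$ is raised by $\frac14$, unless it already equals $D$.

\begin{lemma}\label{lem:trip}
With probability at least $1-\delta$, for every $k$, the first $k$ trips take at most $2Dk+O(|S|^2KD^3\iota)$ steps.
\end{lemma}
\begin{proof}
Let $Y^*_v\le D$ be the least expected hitting time of $v$. For $s\ne v$, fix $a^*$ with $Y^*_v(s)=1+p(\cdot|s,a^*)\cdot Y^*_v$. Consider the first trial of $a^*$ at $(v,s)$ in which $Y_v(s)>Y_v^*(s)-\frac14$. While $Y_v\le Y^*_v$, the increments of its score have conditional mean at most $-\frac14$ and lie in an interval of length $D$. By Hoeffding's lemma, $\exp(2\,\mathrm{score}/D^2)$, stopped when $Y_v\le Y_v^*$ first fails, is a supermartingale. So this trial ends while $Y_v\le Y^*_v$ with probability at most $e^{-2Z/D^2}\le\delta/|S|^2$.

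Exclude these events for all $(v,s)$. By induction, $Y_v(s)$ is then raised only when $Y_v(s)\le Y^*_v(s)-\frac14$, and $Y_v\le Y^*_v$ forever. There are thus at most $|S|^2K(4D+1)$ trials, and no score exceeds $Z+D+1$.

Now add up the scores of all trials. Along a trip, the terms $Y_v(X_{t+1})-Y_v(X_t)$ telescope to at least $-D$ minus the raises made during the trip. All raises together total at most $|S|^2D$. So the number $n$ of steps spent in the first $k$ trips satisfies, at all times,
\[
\tfrac12n-Dk-|S|^2D\le|S|^2K(4D+1)(Z+D+1).\qedhere
\]
\end{proof}

\subsection{Quotas}
Suppose that $t'$ steps remain at the start of an epoch. Let $k_b\ge1$ be the number of further uses after which record $b$ is due for a broadcast. Set
\[
n=\min\Big(\frac{t'}2,\ \min_{b:x_b>0}\frac{k_b}{x_b}\Big),\qquad q_b=\lceil nx_b\rceil\le k_b.
\]
The new step 3 uses each record $b$ exactly $q_b$ times. If the current state has a record with unspent quota, the agents use it. Otherwise they make a trip to the first state that has one. When all quotas are spent, they broadcast the records that are due.

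\begin{theorem}\label{thm:comm}
Under Assumption 1$'$, the modified algorithm has the resource bounds of Theorem~\ref{thm:main}. With probability at least $1-4\delta$, for all $i$,
\[
\sum_{t\le T}(C^i_t-\beta^i)\le TV^*+O(U'),\qquad U'=m^2|S|^2D^{3/2}\iota^{3/2}\sqrt{KT}.
\]
\end{theorem}
\begin{proof}
Trips need $O(|S|^2)$ further numbers and no messages, which gives the resource bounds. As before we may assume $U'\le T$, so that $m\le T$ and $U'^2/T\le U'$. A completed epoch either makes a record due or at least halves the remaining time. So there are at most $I+\log_2T+2\le2I$ epochs. Sums without an index below run over epochs. We have $\sum n\le T$, and all quotas total at most $T+m$. The calculation in Lemma~\ref{lem:conf} gives
\begin{equation}\label{eq:neta}
\sum n\eta\le\kappa\sum\sum_bq_br_b\le4\kappa R\sqrt{J(T+m)}=O(U'/|S|).
\end{equation}

\emph{Imbalance.} Suppose $\rho(x)>0$. For each $s,s'$, take the expected state--action counts of a fastest route from $s$ to $s'$, weighted by $\xi^+(s)\xi^-(s')/\rho(x)$. Their sum $y$ has mass at most $D\rho(x)$, and $x+y$ is a positive multiple of an element of $\cM$. Hence $\max_i(x+y)\cdot(d^i-V^*)\ge0$. By \eqref{eq:one}, $\max_ix\cdot d^i\ge V^*-D\rho(x)$. This also holds when $\rho(x)=0$. Since $L=2D$, Theorem~\ref{thm:lp} gives, on $\cG$,
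\begin{equation}\label{eq:imb}
D\rho(x)\le\eta,\qquad\max_ix\cdot d^i\le V^*+\eta.
\end{equation}

\emph{Number of trips.} Fix an epoch, and reserve the next $q_b$ outcomes of each record. For $E\subset S$, let $\mathrm{out}(E)$ be the total quota at states in $E$. Let $\mathrm{in}(E)$ be the number of reserved outcomes whose next state is in $E$. Given the past, $\mathrm{in}(E)-\mathrm{out}(E)$ has mean at most $n\rho(x)+m$. Apply Hoeffding's inequality with a union bound over sets and epochs. With probability at least $1-\delta$, we always have
\[
\mathrm{in}(E)-\mathrm{out}(E)\le n\rho(x)+m+O\big(\sqrt{(n+m)|S|\iota}\big).
\]

Consider the last trip to $v$ in the epoch, and let $E$ be the set of states with no quota left when it starts. Then $v\notin E$, and every trip of the epoch so far has started in $E$. Follow the path through the end of this trip, counting each trip as a single move to its target. On a path, the moves that start in $E$ outnumber those that end in $E$ by at most one. Quota moves contribute at least $\mathrm{out}(E)-\mathrm{in}(E)$ to this difference. Each trip to $v$ contributes $1$, and the other trips contribute at least $0$. So there are at most $1+\mathrm{in}(E)-\mathrm{out}(E)$ trips to $v$.

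\emph{Time spent on trips.} Sum over targets and epochs, and use Lemma~\ref{lem:trip}, \eqref{eq:imb} and Cauchy--Schwarz. The number of steps spent on trips is at most
\[
2|S|\sum n\eta+O\Big(D|S|mI+D|S|\sqrt{I(T+mI)|S|\iota}+|S|^2KD^3\iota\Big).
\]
By \eqref{eq:sizes} and \eqref{eq:neta}, this is $O(U'+U'^2/T)=O(U')$.

\emph{Costs.} By \eqref{eq:one} and \eqref{eq:imb}, a completed epoch has $\sum_bq_b(d^i_b-V^*)\le n\eta+m$. An unfinished last epoch lasts $t'\ge2n$ steps, of which at most $n+m$ use records. These steps therefore outnumber its trip steps by at most $2m$. Charge $1$ for each of them, for each trip step and for each broadcast step. Then
\[
\sum_{t\le T}\big(d^i(X_t,a_t)-V^*\big)\le\sum(n\eta+m)+O(U')+NI=O(U').
\]
Azuma's inequality, with failure probability $\delta/N$ for each agent, replaces the mean costs by the realised ones.
\end{proof}

\begin{remark}
Theorem~\ref{thm:comm} controls the terminal time only. It still gives \eqref{eq:goal} whenever $V^*\le0$, without knowledge of $D$. Use phases of length $j^2$, with $\lceil\ln(j+1)\rceil$ for $D$ and $(j+1)^{-2}$ for $\delta$. Almost surely only finitely many phases fail. During phase $j$, the cumulative violation in excess of $V^*$ per step is then at most $j^2$ times a power of $\ln j$, up to a constant. The elapsed time is of order $j^3$.
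\end{remark}

\section{Conclusions}
We studied MMDPs in which each agent must respect a bound on its average cost, and both costs and transitions depend on the joint action. The agents can meet all feasible bounds exactly, with cumulative violation of the optimal order $\sqrt{KT}$, while storing only polynomially many state--action pairs. Under irreducibility they also learn sparse stationary policies that converge to the min--max set.

We do not claim that the powers of $N$, $|S|$, $H$ and $D$ are optimal. The number of broadcasts is polylogarithmic in $T$ but proportional to $K$, and it would be useful to know when it can be made polynomial in $N$. For communicating MMDPs, we leave open whether polynomial memory allows a square-root bound at all times simultaneously.

\end{document}
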